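# Minimax Regret for MDPs with Information-Ordered Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information order records which policies of an average-cost MDP can be evaluated from the trajectory of another. For a $d$-dimensional policy class with an order of width $w$, Zhang, Agrawal, Lobel, Sinclair and Yu (2025) prove a regret bound with leading term $H\sqrt{wdT\log T/\alpha}$, where $H$ bounds the bias span and $\alpha$ is the information ratio. We determine the minimax leading term up to absolute constants. For $N$ policies and an order with independence number $a\le w$, it equals
$$\sqrt{H\,T\,M\log(eN/M)},\qquad M=\min\{N,\ a/\alpha\}.$$
For Lipschitz policy classes of fixed width, the rate is $\sqrt{HwdT\log T/\alpha}$, and the logarithm is necessary. When the order reconstructs whole cost sequences, we attain the same leading term without knowing $H$. Applications include $\sqrt L$ dependence on the lead time $L$ in lost-sales inventory control, and a tight bound for stochastic bandits with directed feedback graphs.

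## 1. Introduction

Learning to control an operational system is expensive because every experiment is paid for in real time. The expense falls when one experiment evaluates many policies.

**Motivation from Inventory Control.** A retailer who follows a high base-stock level sees enough of the demand to replay every lower level. Zhang et al. (2025) abstract this into an *information order* over policies and design an elimination algorithm, IOPEA, around it. Their guarantee is linear in the bias span $H$, which for the retailer means linear in the lead time. Their lower bound grows only as $\sqrt H$, lacks the logarithm of the upper bound, and captures $\alpha$ only in a modified model that hides the learner's own costs. IOPEA also takes a bound on $H$ as input, and in dual sourcing the available bound is exponential in the lead time. This leaves three questions:

- *What is the minimax regret, including logarithmic factors?*
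- *How do the order and the information ratio enter it when costs are observed?*
- *Can it be attained without knowing the span?*

### 1.1 Contributions

**The Minimax Rate.** With costs in $[0,1]$ and $N$ candidate policies, the analysis of Zhang et al. (2025) gives the leading term $H\sqrt{(w/\alpha)T\log(NT)}$. Theorem 1 reduces it to
$$\sqrt{H\Gamma T},\qquad\text{where}\quad \Gamma=M\log(eN/M),\quad M=\min\{N,\ a/\alpha\}. \tag{1}$$
Thus $H$ becomes $\sqrt H$, the width becomes the independence number, and $\log(NT)$ becomes $\log(eN/M)$. Zhang et al. anticipated that a variance-aware analysis would give the first improvement. For the other two we use a different algorithm, because $\log(eN/M)$ is too small to pay for a union bound over policies.

**A Matching Lower Bound.** Theorem 3 matches (1) up to an absolute constant, jointly in $H$, $N$, $a$ and $\alpha$, with all incurred costs observed.

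**Adaptation to the Span.** Theorem 2 attains (1) with no knowledge of $H$, provided the order reconstructs cost sequences. It adds a term of order $H^2\Gamma\log^4T$, and Proposition 1 shows that the exponent $2$ cannot be lowered.

### 1.2 Literature Review

**Average-Cost Reinforcement Learning.** Our model is that of Zhang et al. (2025), the closest work. Azar et al. (2013) compete with a given set of policies without side information. For tabular MDPs, Boone and Zhang (2024) and Zamir et al. (2026) obtain square-root dependence on an unknown span. The latter also prove that a squared-span term is necessary, and we borrow their device of a horizon-dependent cap on the span. Those bounds grow with the numbers of states and actions, so they do not cover our setting.

**Bandits with Feedback Graphs.** The independence number was introduced into online learning by Mannor and Shamir (2011). Eldowa et al. (2023) prove $O(\sqrt{aT\log(eN/a)})$ regret for undirected graphs, and Chen et al. (2023) find the exact rate for unions of cliques. For directed graphs, the bounds we know carry further logarithmic factors, for adversarial losses (Alon et al. 2015, Zimmert and Lattimore 2019, M. Zhang et al. 2026) and for stochastic losses (Cohen et al. 2016). A ratio analogous to $a/\alpha$ appears for randomly realized edges in Esposito et al. (2022).

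**Techniques.** Our sampling design is a capped version of the fractional domination theorem of Harutyunyan et al. (2018). Using median elimination (Even-Dar et al. 2006) to find a reference arm in each epoch is due to Karnin et al. (2013). Confidence levels that loosen near the horizon come from Audibert and Bubeck (2009) and Auer and Ortner (2010). Our data-driven interval is a finite-sample relative of standardized time series (Schruben 1983).

**Paper Organization.** Section 2 gives the model, Section 3 the algorithm and bounds, and Section 4 the applications. Section 5 concludes. Appendix A contains the proofs.

## 2. Preliminary

**Technical Notation.** Logarithms are natural. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide only absolute constants.

**MDP and Policies.** An MDP with general state and action spaces starts at $s_1$. In period $t$ the learner sees the state $S_t$, acts according to a stationary policy $\pi_\theta$ with $\theta\in\Theta$, and observes its cost $C_t\in[0,1]$. An auxiliary signal may be drawn and observed together with the cost.

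**Online Learning Structure.** Let $g_\theta$ be the long-run average cost of $\pi_\theta$. The horizon $T$ is known, and
$$\mathsf{Regret}(T)=\mathbb E\sum_{t\le T}C_t-T\inf_{\theta\in\Theta}g_\theta .$$

### 2.1 Information Orders over Policies

Fix $\alpha\in(0,1]$ and an integer $\kappa\ge1$. Write $G_n=(C_1+\dots+C_n)/n$.

**Definition 1.** An *information order* is a known reflexive relation $\preceq$ on $\Theta$ with the following property. Whenever $\theta'\preceq\theta$ and $\lceil n/\alpha\rceil\ge\kappa$, the learner can compute, from $\lceil n/\alpha\rceil$ periods of $\pi_\theta$, a variable whose law is within total variation $1/16$ of the law of $G_n$ under $\pi_{\theta'}$. Both policies start at $s_1$. The order is *trajectory-level* if the same holds for the vector $(C_1,\dots,C_n)$.

Every sample-path or distributional order of Zhang et al. (2025) is an information order in this sense, with $\kappa$ equal to their $\kappa(1/16)$.

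**Definition 2.** The *independence number* $a$ is the largest size of a set in which no two distinct policies are related in either direction. The *width* $w$ is the least integer such that every set $B$ has a subset $B'$ of size at most $w$ with each member of $B$ below some member of $B'$.

Taking $B$ to be an independent set shows that $a\le w$. The two agree for transitive orders. In general one can have $a=1$ with $w$ of order $\log N$ on $N$ policies (Erdős 1963).

### 2.2 Assumptions on the MDP

**Assumption 1.** $\Theta\subseteq[-U,U]^d$, and $\theta\mapsto g_\theta$ is $L_\Theta$-Lipschitz in $\ell_\infty$.

**Assumption 2.** From any state, a known policy reaches $s_1$ in at most $D$ periods in expectation.

**Assumption 3.** For each $\theta$, on the set $\mathcal S_\theta$ of states that $\pi_\theta$ can reach from $s_1$, the gain is constant and the bias $v_\theta$ satisfies
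$$g_\theta+v_\theta(s)=\mathbb E_\theta[C_t+v_\theta(S_{t+1})\mid S_t=s],\qquad \sup v_\theta-\inf v_\theta\le H,$$
where $H\ge1$.

### 2.3 Discussion of Modeling Assumptions

These are the assumptions of Zhang et al. (2025), after rescaling. For costs in $[-\bar C,\bar C]$, replace $H$ by $\max\{1,H/(2\bar C)\}$ and multiply the regret by $2\bar C$. Their factor $H+2\bar C$ then improves to $O(\sqrt{\bar C(H+\bar C)})$. We use the fact that incurred costs are observed, as in their base model, and do not treat their variant with hidden costs.

## 3. Main Results

Let $\Theta_0\subseteq\Theta$ be an $r$-net with $N\le(1+2U/r)^d$ points. For a finite class, take $\Theta_0=\Theta$ and $r=0$, and drop Assumption 1. Let $a$ be the independence number on $\Theta_0$, or any integer upper bound such as $w$. Define $M$ and $\Gamma$ by (1).

### 3.1 Algorithm Design

A *run* returns to $s_1$ and then follows one policy for a prescribed number of periods. Set
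$$J=\lfloor\log_{64}M\rfloor,\qquad m=64^J,\qquad m_i=64^{J-i}\quad(0\le i\le J).$$

**Interval Rules.** We turn $n$ actual or counterfactual costs into an interval by one of two rules.

- *Rule K (known span):* $G_n\pm4\sqrt{H/n}$.
- *Rule U (unknown span):* $G_n\pm64(W_n+b)/n$, where $W_n=\max_{t\le n}|\sum_{u\le t}(C_u-G_n)|$ and $b=\sqrt{T/\Gamma}/\log^2(eT)$.

**Policy Sampling.** Some poor policies will survive elimination, so no single policy may receive much of the exploration. The next lemma shows that exploration can be spread out.

**Lemma 1.** *Let $B\subseteq\Theta_0$ with $|B|\ge m$. There is a distribution $p$ on $B$ with $\max_\theta p(\theta)\le1/m$ such that fewer than $m$ policies $\theta'\in B$ satisfy $p(\{\theta:\theta'\preceq\theta\})<1/(2a)$.*

Call these policies *exceptional*. The routine $\mathsf{Evaluate}(B,n,\ell)$ proceeds as follows.

1. If $|B|\le64m$, declare all of $B$ exceptional. Otherwise draw $16a\ell$ policies independently from $p$ and run each for $\lceil n/\alpha\rceil$ periods. A run of $\theta$ supplies one interval for every non-exceptional $\theta'\in B$ with $\theta'\preceq\theta$.
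2. Run each exceptional policy for $8\ell n$ periods. Each block of $n$ periods supplies one interval for that policy.
3. For each policy, return the median $\underline g$ of its lower endpoints and the median $\overline g$ of its upper endpoints. Return $(0,1)$ if it has no interval.

**Epochs and Confidence Sets.** Define
$$n_k=4^k\cdot64\lceil\alpha\kappa\rceil,\quad K=\min\{k\ge0:\Gamma n_k\ge T\},\quad\delta_k=16^{k-K},\quad\ell_k=\Big\lceil\log\frac{eN}{m\delta_k}\Big\rceil .$$
At these confidence levels the smallest estimate may be far too low. Each epoch therefore holds a tournament to obtain a reliable elimination threshold.

> **Algorithm 1 (Tournament Policy Elimination).** Stop whenever period $T$ ends.
>
> For epochs $k=0,\dots,K$:
>
> 1. Set $B_0=\Theta_k$.
> 2. For rounds $i=0,\dots,J$, compute $(\underline g^i,\overline g^i)=\mathsf{Evaluate}(B_i,\,4^in_k,\,\ell_k+5i)$. Let $B_{i+1}$ consist of the $\min\{m_i,|B_i|\}$ policies of $B_i$ with smallest $\overline g^i$.
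> 3. Let the *leader* $\hat\theta_k$ be the only member of $B_{J+1}$, and put $u_k=\overline g^J(\hat\theta_k)$.
> 4. Set $\Theta_{k+1}=\{\theta\in\Theta_k:\underline g^0(\theta)\le u_k\}\cup\{\hat\theta_k\}$.
>
> Finally, run $\hat\theta_K$ for $T$ periods.

### 3.2 Regret Upper Bound

Both upper bounds contain the remainder
$$\mathcal R=a(\kappa-1)\log(eNT)+D\big(M+a\log(eNT)\big)\log(eT).$$

**Theorem 1 (Regret Upper Bound).** *Under Assumptions 1–3, for every information order and every $T\ge1$, Algorithm 1 with Rule K satisfies*
$$\mathsf{Regret}(T)\lesssim\sqrt{H\Gamma T}+L_\Theta rT+\mathcal R .$$

**Theorem 2 (Unknown Span).** *If the order is also trajectory-level, Algorithm 1 with Rule U, which does not use $H$, satisfies*
$$\mathsf{Regret}(T)\lesssim\sqrt{H\Gamma T}+H^2\Gamma\log^4(eT)+L_\Theta rT+\mathcal R .$$

**Comparison of Lower-Order Terms.** Theorem 1 removes the term $(wH/\alpha)\log T$ of Zhang et al. (2025). It also needs their threshold $\kappa(\delta)$ only at $\delta=1/16$, rather than at $\delta=1/(NT\log T)$. The remainder is not uniformly smaller, however. In particular, our restart term can exceed their $wD\log T$ by a factor of order $1/\alpha+\log(NT)$. For fixed problem parameters and $r=T^{-1/2}$, the remainder is polylogarithmic in $T$.

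*Proof Sketch of Theorem 1.* Let $\epsilon_k\asymp\sqrt{H/n_k}$. Outside an event of probability $O(\delta_k)$, at most $m\delta_k$ policies with gap above $3\epsilon_k$ survive epoch $k$ in expectation. Lemma 1 and the shrinking tournament limit the later time spent on them to $O(T\sqrt{\delta_k})$, which is within the budget of epoch $k$ itself. The regret is then a geometric sum dominated by the last epoch. Appendix A.1 gives the full argument.

### 3.3 Regret Lower Bound

**Theorem 3 (Regret Lower Bound).** *Let $H\ge1$, $\alpha\in(0,1]$, $N\ge2$, $1\le a\le N$ and $T\ge2H/\alpha$.*

*(i) There is a family of MDPs with $N$ policies, satisfying Assumptions 2–3 with $D\le H/\alpha$, on some member of which any given algorithm has*
$$\mathsf{Regret}(T)\gtrsim\min\{T,\sqrt{H\Gamma T}\}.$$
*The family shares a trajectory-level order with ratio $\alpha$, with $\kappa=1$, and with independence number and width both equal to $a$.*

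*(ii) If $N=z^d$ for an integer $z$, the same holds for $\Theta=[0,1]^d$ under Assumption 1, with lower bound $\min\{T,\ L_\Theta T/z,\ \sqrt{H\Gamma T}\}$.*

**Corollary 1.** *Fix $H,w,d,\alpha,\kappa$, $L_\Theta>0$ and $D\ge H/\alpha$. For all large $T$, the minimax regret for $\Theta=[0,1]^d$, in the worst case over orders of width at most $w$, is $\asymp\sqrt{HwdT\log T/\alpha}$.*

*Proof.* Apply Theorem 1 with $r=T^{-1/2}$, using $\Gamma\le(w/\alpha)\log(eN)$. Apply Theorem 3(ii) with $a=w$ and $z=\lfloor T^{1/4}\rfloor$. For large $T$ this gives $M=w/\alpha$ and $\log(eN/M)\ge(d/5)\log T$, and the third term attains the minimum. ∎

The last result concerns the additive term in Theorem 2.

**Proposition 1.** *Consider $N\ge2$ policies with the trivial order, so that $\Gamma=N$. Suppose an algorithm has $\mathsf{Regret}(T)\le R$, with $R>0$, on every instance with $H=D=1$. Then its regret is at least $T/4$ on some instance with $D=1$ and $H=\lceil4R/(N-1)\rceil$.*

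A guarantee of $\sqrt{HNT}+H^\beta N$ for all $H$ at once, even up to logarithms, therefore forces $\beta\ge2$. Indeed, for fixed $N$ it makes $R$, and hence the span in Proposition 1, at most $\sqrt T$ up to logarithms. If $\beta<2$, it would then promise $o(T)$ regret on that instance.

## 4. Case Studies

### 4.1 Inventory Control with Positive Lead Time

Consider lost-sales inventory with lead time $L\ge1$, base-stock levels in $[0,U]$, and pseudo-costs bounded by $\bar C$. Zhang et al. (2025, Section 4.1) reconstruct the cost sequence of every lower level, so $w=\alpha=\kappa=1$. Using Agrawal and Jia (2022), they verify the assumptions with span $36L\bar C$ and Lipschitz constant $\bar C/U$. Theorem 1 with $r=U/\sqrt T$ gives the following.

**Corollary 2.** $\mathsf{Regret}(T)\lesssim\bar C\big(\sqrt{LT\log(eT)}+D\log^2(eT)\big)$.

The leading terms in both earlier papers are linear in $L$.

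### 4.2 Dual Index Policies

Let $\gamma$ be the probability of zero demand, let $L_r$ be the regular lead time, and put $\rho=(1-\gamma)\gamma^{L_r}$. Zhang et al. (2025, Section 4.2) establish $w=1$, $d=2$, $\alpha=\rho/2$ and span at most $2\bar C/\rho$.

**Corollary 3.** *Under the Lipschitz hypothesis of their regret bound, $\mathsf{Regret}(T)\lesssim\bar C\rho^{-1}\sqrt{T\log T}$ for all large $T$.*

Their bound has $\rho^{-3/2}$. Their estimator simulates a full trajectory, so Theorem 2 also applies. Its leading term depends on the true span, however loose the bound $2\bar C/\rho$ may be.

### 4.3 Stochastic Bandits with Directed Feedback Graphs

An $N$-armed stochastic bandit with a known directed feedback graph containing all self-loops is a one-state MDP with $H=\alpha=\kappa=1$ and $D=0$. Hence $\mathcal R=0$.

**Corollary 4.** *For every such graph and every $T$, $\mathsf{Regret}(T)\lesssim\sqrt{aT\log(eN/a)}$.*

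This matches the lower bound of Chen et al. (2023) for $a$ cliques of equal size.

## 5. Conclusion

The worst-case leading term of the regret under an information order is $\sqrt{H\Gamma T}$, and for trajectory-level orders it can be attained without knowing $H$. We have not optimized the absolute constants or the remainder $\mathcal R$. Two questions remain open: the exact rate for each individual order, and adaptation to $H$ when only counterfactual averages are available.

## Appendix A. Proof of Theorems in Section 3

### A.1 Regret Upper Bounds (Theorems 1 and 2)

Whenever Rule U is used, we assume $H\le b$. The other case is handled in the proof of Theorem 2. Define
$$\epsilon(n)=8\sqrt{H/n}\ \ \text{(Rule K)},\qquad\epsilon(n)=128\big(26\sqrt{H/n}+b/n\big)\ \ \text{(Rule U)},$$
and put $\epsilon_k=\epsilon(n_k)$. In both cases $\epsilon(4n)\le\epsilon(n)/2$ and $\epsilon(n)\ge\sqrt{H/n}$. An interval built from $n$ costs of $\theta$ is *good* if it contains $g_\theta$ and has length at most $\epsilon(n)$.

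**Lemma A.1.** *Let $n$ be a multiple of $64$, and follow $\pi_\theta$ for $n$ periods from any state of $\mathcal S_\theta$. Either rule gives a good interval with probability at least $13/16$.*

*Proof.* Let $Y_t=\sum_{u\le t}(C_u-g_\theta)$, and let $\mathcal F_t$ be the history up to and including $S_{t+1}$. By Assumption 3, $Z_t=Y_t+v_\theta(S_{t+1})-v_\theta(S_1)$ is a martingale. So for every bounded stopping time $\sigma\ge t$,
$$\big|\mathbb E[Y_\sigma-Y_t\mid\mathcal F_t]\big|\le H. \tag{2}$$
Since $|C_t-g_\theta|\le1$, it follows that
$$\mathbb EY_n^2=\sum_{t\le n}\mathbb E(C_t-g_\theta)^2+2\sum_{t\le n}\mathbb E\big[(C_t-g_\theta)(Y_n-Y_t)\big]\le n+2Hn\le3Hn. \tag{3}$$
Chebyshev's inequality now proves the claim for Rule K.

*Coverage of Rule U.* Note that $W_n=\max_{t\le n}|Y_t-(t/n)Y_n|$. Put $n'=n/64$ and $E=\{Y_n>64(W_n+b)\}$. On $E$,
$$Y_t\ge\frac{Y_n}{64}-W_n>0\quad(n'\le t\le n),\qquad Y_{n'}+2b\le\frac{Y_n}{64}+W_n+2b<\frac{Y_n}{16}.$$
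Let $\sigma$ be the first $t\ge n'$ with $Y_t\le0$, capped at $n$. On $\{Y_{n'}>0\}$ we have $Y_\sigma+1\ge0$, and (2) gives
$$\mathbb E[Y_\sigma+1\mid\mathcal F_{n'}]\le Y_{n'}+H+1\le Y_{n'}+2b.$$
On $E$ we have $Y_{n'}>0$, $\sigma=n$ and $Y_\sigma+1>16(Y_{n'}+2b)$. The conditional Markov inequality gives $\mathbb P(E)\le1/16$. The same argument applies to $-Y$, so coverage fails with probability at most $2/16$.

*Length of Rule U.* We have $W_n\le2\max_t|Y_t|$. If $n<H$, then $\max_t|Y_t|\le n\le\sqrt{Hn}$. Otherwise (3) gives $\|Z_n\|_2\le\sqrt{3Hn}+H\le3\sqrt{Hn}$. Kolmogorov's maximal inequality then gives $\max_t|Z_t|\le12\sqrt{Hn}$, and hence $\max_t|Y_t|\le13\sqrt{Hn}$, with probability at least $15/16$. On that event the length is at most $\epsilon(n)$. ∎

*Proof of Lemma 1.* We use the theorem of Motzkin and Straus (1965): if an undirected graph has adjacency matrix $A$ and independence number at most $a$, then $x^\top(I+A)x\ge1/a$ for every probability vector $x$.

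Let $\mathcal Q$ be the set of distributions on $B$ with all masses at most $1/m$. It is nonempty, compact and convex. Put $f(p,x)=\sum_{\theta'\preceq\theta}p(\theta)x(\theta')$, and let $A$ join distinct policies that are related in either direction. By reflexivity,
$$f(x,x)\ge\tfrac12x^\top(I+A)x\ge\frac1{2a}.$$
The minimax theorem gives
$$\max_{p\in\mathcal Q}\min_{x\in\mathcal Q}f(p,x)=\min_{x\in\mathcal Q}\max_{p\in\mathcal Q}f(p,x)\ge\frac1{2a}.$$
Take a maximizing $p$. If $m$ policies were exceptional, the uniform distribution $x$ on them would lie in $\mathcal Q$ and have $f(p,x)<1/(2a)$, a contradiction. ∎

Call the output of $\mathsf{Evaluate}(B,n,\ell)$ for $\theta$ *accurate* if
$$g_\theta-\epsilon(n)\le\underline g(\theta)\le g_\theta\le\overline g(\theta)\le g_\theta+\epsilon(n).$$
From now on, time spent on a policy excludes the periods used to return to $s_1$.

**Lemma A.2.** *Conditionally on the past, each call $\mathsf{Evaluate}(B,n,\ell)$ made by Algorithm 1 has two properties.*

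*(i) Each output is accurate with probability at least $1-e^{-\ell}$.*

*(ii) For every $F\subseteq\Theta_0$, the expected time spent on $F$ is $O(\ell n\min\{|F\cap B|,m\})$.*

*Proof.* (i) Since $n\ge\alpha\kappa$, Lemma A.1 and Definition 1 show that each interval is good with conditional probability at least $3/4$. Fix $\theta$. A *trial* is one of its $8\ell$ blocks if $\theta$ is exceptional, and one of the $16a\ell$ sampled runs otherwise. A trial supplies an interval for $\theta$ with probability $\beta$, where $\beta=1$ in the first case and $\beta\ge1/(2a)$ in the second.

Score a trial $\xi=1$, $-1$ or $0$ according as it supplies a good interval, a bad one, or none. Then
$$\mathbb E[3^{-\xi/2}\mid\text{past}]\le1-\beta(1-\sqrt3/2)\le e^{-\beta/8}.$$
Markov's inequality gives $\mathbb P(\sum\xi\le0)\le e^{-\ell}$. If $\sum\xi>0$, a strict majority of the intervals are good, so the medians are accurate.

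(ii) There are at most $64m$ exceptional policies, and each takes $8\ell n$ periods. Sampling occurs only if $N>64m>M$, in which case $a/\alpha=M<64m$. The sampled runs then last at most $16a\ell\cdot2n/\alpha=O(m\ell n)$ periods in total. In expectation, a fraction $p(F\cap B)\le\min\{1,|F\cap B|/m\}$ of this time goes to $F$. ∎

Break ties in $g_\theta$ by a fixed ordering. Let $\theta^*$ be the best policy in $\Theta_0$, and put $\Delta_\theta=g_\theta-g_{\theta^*}$. Round $i$ of an epoch *fails* if the output for the best policy in $B_i$ is inaccurate, or if at least $m_i$ outputs are inaccurate.

**Lemma A.3.** *Conditionally on the past, round $i$ of epoch $k$ fails with probability at most $65\delta_km_i/m$. If it does not fail, some $\theta\in B_{i+1}$ satisfies*
$$g_\theta\le\overline g^i(\theta)\le\min_{\theta'\in B_i}g_{\theta'}+2^{-i}\epsilon_k .$$

*Proof.* Each output is inaccurate with probability at most $e^{-\ell_k-5i}\le\delta_km_i/N$. By Markov's inequality, the round fails with probability at most $(1+|B_i|/m_i)\delta_km_i/N$. The first claim follows from $m\le N$, $|B_0|\le N$, and $|B_i|\le64m_i$ for $i\ge1$.

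Suppose the round does not fail. If the best policy of $B_i$ is kept, it satisfies the display, because $\epsilon(4^in_k)\le2^{-i}\epsilon_k$. Otherwise $m_i$ policies with no larger $\overline g^i$ are kept. At least one of them has an accurate output, and it satisfies the display. ∎

We next control the poor policies that escape elimination. Define
$$F_k=\{\theta\in\Theta_0:\Delta_\theta>3\epsilon_k\},\qquad X_k=|F_k\cap\Theta_{k+1}|,\qquad x_k=\min\{1,X_k/m\}.$$

**Lemma A.4.** *For $0\le k\le K$, we have $\mathbb Ex_k\lesssim\delta_k$ and $\mathbb P(\Delta_{\hat\theta_K}>5\epsilon_k)\lesssim\delta_k$.*

*Proof.* Let $\mathcal E_k$ be the event that no round fails in epochs $0,\dots,k$. Summing the bounds of Lemma A.3 gives $\mathbb P(\mathcal E_k^c)\lesssim\delta_k$.

Work on $\mathcal E_k$, and suppose $\theta^*\in\Theta_j$ for some $j\le k$. Applying Lemma A.3 to the successive rounds of epoch $j$ gives
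$$\underline g^0(\theta^*)\le g_{\theta^*}\le g_{\hat\theta_j}\le u_j\le g_{\theta^*}+2\epsilon_j .$$
Thus $\theta^*\in\Theta_{j+1}$, and by induction the display holds for $j=k$. In particular $\hat\theta_k\notin F_k$. Any $\theta\in F_k$ with an accurate output in round $0$ of epoch $k$ has $\underline g^0(\theta)>u_k$ and is eliminated. Hence $\mathbb E[X_k\mathbf 1_{\mathcal E_k}]\le Ne^{-\ell_k}\le m\delta_k$, which proves the first claim.

For the second claim, call round $i$ of an epoch $j>k$ *critical* if $m_i\le X_k$. Given the history at the end of epoch $k$, some critical round fails with probability at most
$$\sum_{k<j\le K}\ \sum_{i:\,m_i\le X_k}65\,\delta_j\frac{m_i}{m}\lesssim x_k .$$
So with probability $1-O(\delta_k)$, the event $\mathcal E_k$ holds and no critical round fails.

On this event, track $\psi(B)=\max\{3\epsilon_k,\min_{\theta\in B}\Delta_\theta\}$, starting from $\psi(\Theta_{k+1})=3\epsilon_k$.

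- A non-critical round either discards nothing or keeps more than $X_k$ members of $\Theta_{k+1}$, one of which lies outside $F_k$. It does not increase $\psi$.
- A critical round $i$ of epoch $j$ increases $\psi$ by at most $2^{-i}\epsilon_j$, by Lemma A.3.
- Passing from $\{\hat\theta_j\}$ to $\Theta_{j+1}$ does not increase $\psi$, because the leader is retained.

Therefore $\Delta_{\hat\theta_K}\le3\epsilon_k+2\sum_{j>k}\epsilon_j\le5\epsilon_k$. ∎

Let $T_k=m\ell_kn_k$. For $j\le k$ we have $\ell_k\le\ell_j\le\ell_k+3(k-j)+1$. Also $m\le M<64m$, and $x\log(eN/x)$ increases on $(0,N]$. These facts give
$$\sum_{j\le k}T_j\lesssim T_k,\qquad T_{k+1}\le4T_k,\qquad T\le64T_K,\qquad m\ell_k\lesssim\Gamma(K-k+1). \tag{4}$$
For the analysis, let the algorithm finish all of its runs, even after period $T$.

**Lemma A.5.** *The expected time spent in epoch $k$ is $O(T_k)$. Over the whole algorithm, the expected time spent on policies with $\Delta_\theta>5\epsilon_k$ is also $O(T_k)$.*

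*Proof.* Fix a set $F$ and an epoch $j$, and put $x=\min\{1,|F\cap\Theta_j|/m\}$. In round $i$,
$$\min\{|F\cap B_i|,m\}\le m\min\{x,64^{1-i}\}\le8^{1-i}m\sqrt x .$$
By Lemma A.2(ii), given the history at the start of the epoch, the expected time spent on $F$ during it is at most a constant times
$$\sum_{i\ge0}(\ell_j+5i)\,4^in_j\,8^{1-i}m\sqrt x\lesssim T_j\sqrt x. \tag{5}$$
Taking $F=\Theta_0$ proves the first claim.

For the second, epochs $j\le k$ contribute $O(T_k)$ by (4). For $j>k$, apply (5) to $F_k$, so that $x\le x_k$. By Jensen's inequality, Lemma A.4 and (4), these epochs contribute $O(T_K\sqrt{\delta_k})=O(4^{k-K}T_K)=O(T_k)$. The final run contributes $O(T\delta_k)=O(T_k)$ by Lemma A.4. ∎

*Proof of Theorem 1.* We use $n_0\le128+64\alpha(\kappa-1)$ and $\alpha M\le a$. If $K=0$, then $T\le\Gamma n_0$. So either $T\le256\Gamma$, giving $T\le16\sqrt{\Gamma T}$, or $T\le128a(\kappa-1)\log(eN)$. In both cases $\mathsf{Regret}(T)\le T$ suffices.

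Now assume $K\ge1$, so that $\Gamma n_K\le4T$, $K\lesssim\log(eT)$ and $\ell_0\lesssim\log(eNT)$. Replacing the benchmark by $g_{\theta^*}$ costs at most $L_\Theta rT$. The remaining regret has three parts.

*Restarts.* Only round $0$ of an epoch can use sampling, so epoch $k$ has $O(a\ell_k+m)$ runs. All returns to $s_1$ together cost $O(\mathcal R)$.

*Transients.* Consider a run of $\theta$ with planned length $t$. The number of its periods inside the horizon is known when it leaves $s_1$. By (2), its expected regret is at most
$$t\Delta_\theta+\min\{H,t\}\le t\Delta_\theta+\sqrt{Ht}.$$
In epoch $k$ we have $t\ge n_k$, so $\sqrt{Ht}\le t\epsilon_k$. By Lemma A.5, the terms $\sqrt{Ht}$ sum in expectation to $O(\sqrt{HT}+\sum_k\epsilon_kT_k)$, including the final run.

*Gaps.* Every $\Delta\in[0,1]$ satisfies
$$\Delta\le\mathbf 1\{\Delta>5\epsilon_0\}+\sum_{k=1}^K5\epsilon_{k-1}\mathbf 1\{\Delta>5\epsilon_k\}+5\epsilon_K .$$
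By Lemma A.5 and (4), the terms $t\Delta_\theta$ sum in expectation to $O(T_0+\sum_k\epsilon_kT_k)$.

Since $m\ell_0\lesssim\Gamma(K+1)\le\Gamma\sqrt{n_K}\le2\sqrt{\Gamma T}$, the bound on $n_0$ gives $T_0\lesssim\sqrt{\Gamma T}+\mathcal R$. So under either rule,
$$\mathsf{Regret}(T)\lesssim\sqrt{H\Gamma T}+L_\Theta rT+\mathcal R+\sum_{k=0}^K\epsilon_kT_k. \tag{6}$$
For Rule K, (4) bounds the last sum by a constant times
$$\Gamma\sqrt{Hn_K}\sum_{k=0}^K(K-k+1)2^{k-K}\lesssim\sqrt{H\Gamma T}.\qquad∎$$

*Proof of Theorem 2.* If $H>b$, then $\mathsf{Regret}(T)\le T<H^2\Gamma\log^4(eT)$. The case $K=0$ is as above. Otherwise (6) applies. The part of $\epsilon_k$ proportional to $\sqrt{H/n_k}$ is bounded as in Theorem 1. The remaining part contributes a constant times
$$b\sum_km\ell_k\lesssim b\,\Gamma(K+1)^2\lesssim\sqrt{\Gamma T}.\qquad∎$$

### A.2 Regret Lower Bounds (Theorem 3 and Proposition 1)

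The grouped instance and the second-moment method follow Chen et al. (2023). Holding a cost for about $H$ periods and embedding the instance by Lipschitz bumps follow Zhang et al. (2025). Our instance adds two observation channels with different rates, so that no cost has to be hidden.

*Proof of Theorem 3.*

**(i) The Hard Instance Family.** Divide $N$ *cells* into $a$ groups of sizes $\lfloor N/a\rfloor$ or $\lceil N/a\rceil$. In the finite case, each cell is one parameter and $\phi\equiv1$. In the continuous case, the cells partition $[0,1]^d$ into cubes of side $1/z$, and $\phi(\theta)\in[0,1]$ is $2z$ times the $\ell_\infty$ distance from $\theta$ to the boundary of its cube. Policy $\pi_\theta$ always takes action $\theta$.

Put $h=\lfloor H\rfloor$, $q=\lfloor1/\alpha\rfloor$ and $\lambda=1+hq$. Time proceeds in *cycles* of length $\lambda$.

- The first period is spent at $s_1$ and costs $1/2$. The action $\theta$ chosen there governs the whole cycle, and later actions have no effect.
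- Then come $q$ blocks of $h$ periods. Each block draws a fresh *own sign* $X\in\{\pm1\}$ for the cell of $\theta$ and costs $1/2+\phi(\theta)X/4$ per period. The state records $\theta$, the position in the cycle, and $X$.
- The state in the second period also displays one fresh *side sign* for every cell in the group of $\theta$.

All signs are independent. Under $P_0$ they have mean zero. Under $P_j$, for $1\le j\le N$, the signs of cell $j$ instead have mean $-\eta$, where
$$\eta=\min\Big\{\frac12,\ \sqrt{\frac{H\Gamma}{24000\,T}},\ \frac{L_\Theta}{z}\Big\}.$$
The last entry is omitted in the finite case.

**(ii) Verifying Assumptions.** The system returns to $s_1$ within $hq\le H/\alpha$ periods. If $\mu$ is the mean cost per block period under $\theta$, then $g_\theta=(1/2+hq\mu)/\lambda$. In the continuous case this is $(z\eta/2)$-Lipschitz in $\theta$.

Up to an additive constant, the bias is the expected sum of $C_t-g_\theta$ before reaching $s_1$. It has the form $y(c-\mu)+y'(\mu-g_\theta)$, with $0\le y\le h$, $0\le y'\le hq$ and $c\in[1/4,3/4]$. Since $hq(\mu-g_\theta)=g_\theta-1/2$, the span is at most $h/2+1/4\le H$.

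**(iii) Verifying the Order.** Relate two parameters when their cells lie in the same group. The width and independence number both equal $a$. To simulate $\theta'$, use the successive side signs of its cell as own signs. This gives exactly the right law.

It remains to check that the signs arrive in time. Number them from zero and write $i=uq+v$ with $0\le v<q$. A simulation of $n$ periods uses sign $i$ only if $n\ge u\lambda+vh+2$. In that case
$$\lceil n/\alpha\rceil\ge qn\ge uq\lambda+vhq+2q\ge i\lambda+2,$$
and sign $i$ is displayed in period $i\lambda+2$. So the order is trajectory-level with $\kappa=1$.

**(iv) Change of Measure.** From here on let $n=\lfloor T/\lambda\rfloor$. As $T\ge2H/\alpha\ge\lambda$, we have $nhq\ge T/4$ and $nq\le2T/H$.

Call a cell *heavy* if it is chosen in more than $t_1=n\min\{1/2,400/M\}$ of the first $n$ cycles. Call a group heavy if it is chosen in more than $t_2=400n/a$ of them. There are at most $\max\{1,M/400\}$ heavy cells and at most $a/400$ heavy groups. Let $E_j$ be the event that cell $j$ or its group is heavy.

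Generate the own signs and side signs of each cell in advance, as two sequences read in order. The choice that first crosses a threshold is made before the signs of that cycle are read. So $E_j$ depends on the signs of cell $j$ only through its first $q\lfloor t_1\rfloor$ own signs and first $\lfloor t_2\rfloor$ side signs. Since $M\le2aq$, the number of these signs is
$$\nu\le\frac{1200\,nq}{M}\le\frac{2400\,T}{HM}.$$

Let $\Lambda_j=\prod(1-\eta X)$, the product being over these signs. Then $P_j(E_j)=\mathbb E_0[\Lambda_j\mathbf 1_{E_j}]$. Under $P_0$ the $\Lambda_j$ are independent, with mean one and second moment
$$V=(1+\eta^2)^\nu\le(eN/M)^{1/10}.$$
Since $N\ge2$ and $1\le a\le M\le N$, we have $V/N\le0.6$ and $Va/N\le VM/N\le e$.

Cauchy–Schwarz over cells gives
$$\frac1N\,\mathbb E_0\sum_j\Lambda_j\mathbf 1\{j\text{ heavy}\}\le\sqrt{\frac{V\max\{1,M/400\}}N}\le\sqrt{0.6}.$$
Each group $\mathcal V$ has $|\mathcal V|\le2N/a$ and $\mathbb E_0(\sum_{j\in\mathcal V}\Lambda_j)^2\le|\mathcal V|^2+|\mathcal V|V$. Cauchy–Schwarz over groups gives
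$$\frac1N\,\mathbb E_0\sum_{\mathcal V}\mathbf 1\{\mathcal V\text{ heavy}\}\sum_{j\in\mathcal V}\Lambda_j\le\frac1N\sqrt{N\Big(\frac{2N}a+V\Big)\frac a{400}}\le\sqrt{\frac{2+e}{400}}.$$
The two bounds sum to less than $0.9$, so $P_j(E_j)<0.9$ for some $j$.

**(v) Establishing the Lower Bound.** Fix this $j$, and let $Q_j$ count the cycles among the first $n$ in which cell $j$ is chosen. Outside $E_j$ we have $Q_j\le n/2$, so $\mathbb E_j[n-Q_j]\ge n/20$.

Under $P_j$ the optimal gain is $1/2-\eta hq/(4\lambda)$. Given the choice made in its cycle, a block period of cell $j$ has mean cost at least $1/2-\eta/4$, and every other period has mean cost $1/2$. At most $Thq/\lambda$ of the first $T$ periods lie in blocks. Therefore
$$\mathsf{Regret}(T)\ge\frac{\eta hq}4\,\mathbb E_j[n-Q_j]\ge\frac{\eta T}{320}.$$
Substituting $\eta$ proves both parts. ∎

*Proof of Proposition 1.* We use an action that pays off only after many consecutive uses, as in Hira et al. (2026). The states are $s_1$ and the pairs $(j,t)$ with $2\le j\le N$ and $t\ge1$. Policy $j$ always takes action $j$. Action $1$ costs $1/2$ and leads to $s_1$. Action $j\ge2$ costs $1$, and it leads from $(j,t)$ to $(j,t+1)$ and from any other state to $(j,1)$.

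All biases are constant and $D=1$, so actions $2,\dots,N$ are used at most $2R$ times in expectation. Put $H=\lceil4R/(N-1)\rceil$. By Markov's inequality, some action $j\ge2$ is used at most $H$ times with probability at least $1/2$.

Now change the cost of action $j$ to zero at the states $(j,t)$ with $t\ge H$. Policy $j$ then has gain $0$ and span $H$. The two instances agree until action $j$ is used for the $(H+1)$-st time. So with probability at least $1/2$, the algorithm pays at least $1/2$ in every period of the new instance. Its regret there is at least $T/4$. ∎
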